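\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newcommand{\bbox}{\rule{2mm}{2mm}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nR}{\mathbb{R}^{\geq 0}}
\newcommand{\unt}{\mathbin{\mathcal{U}}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\dia}{{\Diamond}}
\newcommand{\bx}{{\Box}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}{Fact}

\title{A Short Proof that Validity in the Timeout based\\
Temporal Logic TLTL is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic TLTL of Misra and Roy adds a global clock, a timeout variable and
static timing variables to linear temporal logic (LTL). Their main theorem
states that, over divergent real time, satisfiability of unquantified formulas
and validity of universally quantified formulas are PSPACE-complete. We give a
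short proof, with constants written in binary. Once the static variables are
fixed, a substitution and five axioms turn a TLTL formula into an
equisatisfiable LTL formula, and it suffices to try values with polynomially
many bits. No timed tableau or automaton is constructed. The only result the
proof quotes is the PSPACE-completeness of untimed LTL.
\end{abstract}

{\sf Keywords:} Timeout systems, Explicit clock logics, Linear temporal logic,
Satisfiability, PSPACE-completeness

\section{Introduction}\label{intro}

Many real-time systems are driven by timeouts. Each process announces when it
will next act, the clock jumps to the earliest announced time, and the processes
that are due act and announce later times. Dutertre and Sorea~\cite{DS04} used
models of this kind to verify a fault-tolerant startup protocol.

To specify such systems, Misra and Roy~\cite{MR10,MR14} introduced the logic
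TLTL. Its formulas compare the clock $x$ with the earliest timeout $y$ and with
static variables, which keep one value throughout a run. For example, the
requirement that a request $p$ be answered by $q$ at a timeout, in less than $7$
time units, reads
\[
\forall t.\ \bx\big(p \wedge (x=t) \Rightarrow
\dia(q \wedge (x=y) \wedge (x<t+7))\big).
\]
Although the variables range over the reals, validity is PSPACE-complete, as it
is for LTL~\cite[Theorems 8 and 9]{MR10}. The argument given there adapts the
method of Harel, Lichtenstein and Pnueli~\cite{HLP90} for the explicit clock
logic XCTL. It builds a tableau whose nodes carry timing constraints, analyses
its strongly connected subgraphs, and recovers a model by propagating a solution
backwards and forwards along a path.

Our objective is a simpler proof of the same theorem. We choose the static
variables first. The terms of the formula then cut the time axis into linearly
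many points and open intervals, and the formula can only observe which of these
contains the clock and whether a timeout is due. An open interval has no largest
element, so the clock can advance inside it any finite number of times. Hence
nothing has to be counted, and LTL can describe the possible observations
exactly.

Section~\ref{tltl} recalls the logic and Section~\ref{compare} discusses earlier
work. The proof is in Section~\ref{validity}. Section~\ref{discussion} comments
on its scope.

\section{The Logic TLTL}\label{tltl}

The definitions are those of~\cite[Section 2]{MR10}.

\subsection{Syntax of TLTL}

A \emph{term} $u$ has the form $c$ or $t+c$, where $c\in\N$ and $t$ is a static
variable. With $p$ ranging over propositions and $\sim$ over $\{<,=,>\}$, the
\emph{unquantified formulas} are
\[
\phi ::= p \mid x\sim u \mid x=y \mid x<y \mid \neg\phi \mid \phi\vee\phi
\mid \nxt\phi \mid \phi\unt\phi .
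\]
The truth constants, the other connectives, $\dia$ and $\bx$ are derived as
usual. A \emph{quantified formula} is the universal closure
$\forall t_1\ldots t_k.\phi$ of an unquantified one. The length $|\phi|$ counts
constants in binary, and the number of static variables is not bounded in
advance.

\subsection{Semantics of TLTL}

A \emph{model} $\sigma$ is an infinite sequence of states. State $i\geq 0$ gives
truth values to the propositions and values $x_i,y_i\in\nR$ to $x,y$. The
following conditions are imposed.
\begin{description}
\item[$(m_1)$] The sequences $(x_i)$ and $(y_i)$ are nondecreasing.
\item[$(m_2)$] The sequence $(x_i)$ is unbounded.
\item[$(m_3)$] If $x_i<y_i$, then $x_{i+1}=y_{i+1}=y_i$. If $x_i=y_i$, then
$x_{i+1}=x_i$ and $y_{i+1}>y_i$.
\item[$(m_4)$] $0=x_0\leq y_0$.
\item[$(m_5)$] All states share one \emph{valuation} $\alpha$, which maps the
static variables into $\nR$.
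\end{description}
We extend $\alpha$ to terms by $\alpha(c)=c$ and $\alpha(t+c)=\alpha(t)+c$. In
state $i$, the constraints $x\sim u$, $x=y$ and $x<y$ mean $x_i\sim\alpha(u)$,
$x_i=y_i$ and $x_i<y_i$. The operators have their LTL meaning, and
$\sigma\models\phi$ says that $\phi$ holds in state $0$. The formula $\phi$ is
\emph{satisfiable} if some model satisfies it. Its universal closure is
\emph{valid} if every model, whatever its valuation, satisfies $\phi$.

The variable $y$ is just the next value of the clock. Call step $i$ a
\emph{stay} if $x_{i+1}=x_i$ and a \emph{rise} if $x_{i+1}>x_i$.

\begin{Fact}\label{clock}
Conditions $(m_1)$--$(m_4)$ hold if and only if $y_i=x_{i+1}$ for all $i$ and
the sequence $(x_i)$ starts at $0$, is unbounded, and alternates between stays
and rises, beginning with either.
\end{Fact}
{\bf Proof.} By $(m_4)$ and $(m_3)$ the cases $x_i=y_i$ and $x_i<y_i$ alternate,
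and both give $x_{i+1}=y_i$. Conversely, when $y_i=x_{i+1}$ for all $i$,
condition $(m_3)$ says that a stay follows each rise and a rise follows each
stay. The other conditions are immediate. \hfill\bbox

\medskip
LTL is the fragment without constraints. It is interpreted over \emph{words},
that is, infinite sequences of truth assignments. Like~\cite{MR10}, we rely on
the classical theorem about this untimed case.

\begin{Fact}[Sistla and Clarke~\cite{SC85}]\label{ltl}
Satisfiability of propositional LTL formulas with $\nxt$ and $\unt$ is
PSPACE-complete.
\end{Fact}

\section{A Comparison with Other Decision Procedures}\label{compare}

Nothing in this section is used in the proof.

\subsection{The Timeout Tableau}

The procedure of~\cite[Section 5]{MR10} needs a closure, atoms with a
consistency test, an edge relation, three lemmas on the constraints along a
path, and a pruning algorithm. Fixing the valuation first removes all of these.

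It also avoids a gap. The tableau tests each atom for arithmetic consistency
separately, whereas $(m_5)$ asks for one valuation that serves them all. The
formula
\[
\dia\big((x=t)\wedge(x=1)\big)\ \wedge\ \dia\big((x=t+1)\wedge(x=3)\big)
\]
is unsatisfiable, since it forces both $t=1$ and $t=2$. Now let $(x,t)$ run
through $(0,1),(1,1),(3,2),(4,2),(5,2),\ldots$, disregarding the conditions on
models. The closure formulas true at each position form an atom. The comparison
of $x$ with each term only moves forward through $<,=,>$, so these atoms form a
fulfilling path. Thus Theorem~5 of~\cite{MR10} fails as printed. The faulty step
is Lemma~2 there: the solution $t=2$ of the third atom cannot be carried back to
the second. This remark concerns the arXiv version; we have not examined the
proof in the journal version~\cite{MR14}.

\subsection{Constraint LTL}

Balbiani and Condotta~\cite{BC02} and Demri and D'Souza~\cite{DD07} place LTL
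with constraints over $(\mathbb{R},<,=)$ in PSPACE. The proof in~\cite{DD07}
runs automata on sequences of maximal consistent sets of constraints, and uses
density to realize such a sequence one step at a time. To derive the present
theorem from that result, one would still have to deal with the sums $t+c$ and
with divergence. We borrow the use of density, but need only to choose one point
in one interval at each step.

\subsection{Regions and Propositional Abstraction}

The other ingredients are also known, and our contribution is the short proof
obtained by combining them. Cutting the time axis into points and open
intervals, and retaining only the order of fractional parts, both come from the
regions of Alur and Dill~\cite{AD94}. Narizzano et al.~\cite{NPTV17} encode
comparisons of a numerical signal with fixed thresholds in propositional LTL.
Choosing the rigid information first and then testing a propositional
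abstraction is a device used, for example, by Baader, Ghilardi and
Lutz~\cite{BGL12}. Lemma~\ref{small} is a form of the standard small-solution
property of difference constraints (compare~\cite{BLS02}); we include its proof.

\section{Decision Procedure for Validity of TLTL Formulas}\label{validity}

Fix an unquantified formula $\phi$ with static variables $t_1,\ldots,t_k$. Let
$U$ consist of the terms of $\phi$ together with the term $0$, and let $C$ be
the largest constant occurring in $U$.

\subsection{Cells of a Valuation}

Let $\alpha$ be a valuation, and let $0=v_0<\cdots<v_m$ be the distinct values
it gives to the terms in $U$. Put $n=2m+1$ and partition $\nR$ into the
\emph{cells}
\[
I_0=\{v_0\},\quad I_1=(v_0,v_1),\quad I_2=\{v_1\},\quad\ldots,\quad
I_n=(v_m,\infty).
\]
Even cells are points and odd cells are nonempty open intervals. The indices
$j,l$ range over $0,\ldots,n$. Let $r(u)$ be the index of the cell
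$\{\alpha(u)\}$, and let $j^*$ be the least odd number that is at least $j$. For
every $a\in I_j$ and $u\in U$ we have
\begin{align}
a\sim\alpha(u) &\iff j\sim r(u), \label{cmp}\\
I_l \text{ contains a point greater than } a &\iff l\geq j^*. \label{step}
\end{align}
Both hold because the cells are listed from left to right. For the case $l=j$ of
(\ref{step}), note that an open interval has no largest element.

\subsection{Translation into LTL}

Take new propositions $e$, for ``$x=y$'', and $q_0,\ldots,q_n$, for
``$x\in I_j$''. Let $\phi_\alpha$ be the LTL formula obtained from $\phi$ by the
substitution
\[
(x=y)\mapsto e,\qquad (x<y)\mapsto\neg e,\qquad
(x\sim u)\mapsto\bigvee_{j\,\sim\, r(u)}q_j ,
\]
where an empty disjunction is false. Let $\Lambda_\alpha$ be the conjunction of
\[
\begin{array}{ll}
(\lambda_1) & \bx\big(\bigvee_j q_j\ \wedge\
              \bigwedge_{j<l}\neg(q_j\wedge q_l)\big),\\[3pt]
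(\lambda_2) & q_0\wedge\dia\bx q_n,\\[3pt]
(\lambda_3) & \bx(e\Leftrightarrow\nxt\neg e),\\[3pt]
(\lambda_4) & \bigwedge_j\bx(q_j\wedge e\Rightarrow\nxt q_j),\\[3pt]
(\lambda_5) & \bigwedge_j\bx\big(q_j\wedge\neg e\Rightarrow
              \nxt\bigvee_{l\geq j^*}q_l\big).
\end{array}
\]

\begin{Lemma}\label{translate}
Some model with valuation $\alpha$ satisfies $\phi$ if and only if the LTL
formula $\phi_\alpha\wedge\Lambda_\alpha$ is satisfiable.
\end{Lemma}
{\bf Proof.} Say that a word $w$ \emph{matches} a model $\sigma$ with valuation
$\alpha$ if, at every position $i$, they agree on the propositions of $\phi$,
$e$ holds exactly when $x_i=y_i$, and $q_j$ holds exactly when $x_i\in I_j$. In
that case, by (\ref{cmp}) and $x_i\leq y_i$, each constraint has the same truth
value as its substitute at every position. Hence $\sigma\models\phi$ if and only
if $w\models\phi_\alpha$.

Suppose that $\sigma$ has valuation $\alpha$ and satisfies $\phi$, and let $w$
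be the matching word. It satisfies $(\lambda_1)$ because the cells partition
$\nR$, and $(\lambda_2)$ because the clock starts at $0$ and tends to infinity.
By Fact~\ref{clock}, $e$ marks the stays and $\neg e$ the rises, and these
alternate. This gives $(\lambda_3)$, $(\lambda_4)$ and, by (\ref{step}),
$(\lambda_5)$. So $w\models\phi_\alpha\wedge\Lambda_\alpha$.

Conversely, suppose that $w\models\phi_\alpha\wedge\Lambda_\alpha$. By
$(\lambda_1)$ there is a unique $j(i)$ such that $q_{j(i)}$ holds at position
$i$. We choose points $x_i\in I_{j(i)}$ in turn, starting with $x_0=0$, as
$(\lambda_2)$ allows.
\begin{itemize}
\item If $e$ holds at $i$, put $x_{i+1}=x_i$. This point lies in $I_{j(i+1)}$ by
$(\lambda_4)$.
\item Otherwise choose $x_{i+1}>x_i$ in $I_{j(i+1)}$, which is possible by
$(\lambda_5)$ and (\ref{step}). If this cell is the unbounded cell $I_n$, choose
$x_{i+1}>i$ as well.
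\end{itemize}
Stays and rises alternate by $(\lambda_3)$. By $(\lambda_2)$ all but finitely
many rises end in $I_n$, so $(x_i)$ is unbounded. Put $y_i=x_{i+1}$, use the
valuation $\alpha$, and copy the propositions from $w$. By Fact~\ref{clock} this
is a model. It is matched by $w$, so it satisfies $\phi$. \hfill\bbox

\subsection{Complexity Analysis}

Call valuations $\alpha$ and $\beta$ \emph{equivalent} if
$\alpha(u)\leq\alpha(u')\Leftrightarrow\beta(u)\leq\beta(u')$ for all
$u,u'\in U$. Equivalent valuations have the same $n$ and $r$, and therefore the
same formula $\phi_\alpha\wedge\Lambda_\alpha$. Call a valuation \emph{small} if
it gives each of $t_1,\ldots,t_k$ a multiple of $1/(k+1)$ in $[0,k(C+1)]$.

\begin{Lemma}\label{small}
Every valuation is equivalent to a small one.
\end{Lemma}
{\bf Proof.} Regard a constant term $c$ as $t_0+c$, where $t_0$ is an extra
variable with value $0$. Let $0=f_0<\cdots<f_d$ be the distinct fractional parts
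of the values of $t_0,\ldots,t_k$, so that $d\leq k$. Replace each $f_h$ by
$h/(k+1)$, keeping the integer parts. Since the constants are integers, this
changes neither the integer parts of the terms nor the order of their fractional
parts. The new valuation is therefore equivalent to the old one.

Now sort the values of $t_0,\ldots,t_k$. If two neighbours $a<b$ differ by more
than $C+1$, subtract $1$ from every variable whose value is at least $b$. The
terms on the other variables do not move and are at most $a+C$. The remaining
terms move together and stay at least $b-1>a+C$. So the valuation is again
equivalent, $t_0$ is still $0$, and all values are still nonnegative multiples
of $1/(k+1)$. Each such step lowers the sum of the values by at least $1$, so
after finitely many steps every gap is at most $C+1$. There are at most $k$
gaps, so the valuation is then small. \hfill\bbox

\begin{Theorem}\label{sat}
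Over the real-time models of Section~\ref{tltl}, satisfiability of unquantified
TLTL formulas is PSPACE-complete.
\end{Theorem}
{\bf Proof.} By Lemmas~\ref{translate} and~\ref{small}, $\phi$ is satisfiable if
and only if $\phi_\alpha\wedge\Lambda_\alpha$ is satisfiable for some small
$\alpha$. A small valuation is given by $k$ numerators, each at most
$k(k+1)(C+1)$, so its bit length is polynomial in $|\phi|$. Sorting the values
of the terms yields $n$ and $r$. Since $n<2|U|$, the formula
$\phi_\alpha\wedge\Lambda_\alpha$ can then be written in polynomial time. Run
through the small valuations and test each formula by Fact~\ref{ltl}, reusing
the space. This is a polynomial space algorithm.

For hardness, Fact~\ref{clock} shows that every word becomes a model on setting
$x_i=\lfloor i/2\rfloor$ and $y_i=x_{i+1}$, with any valuation. An LTL formula
is thus satisfiable in TLTL exactly when it is satisfiable in LTL, and
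Fact~\ref{ltl} applies. \hfill\bbox

\begin{Theorem}\label{val}
Over the same models, validity of quantified TLTL formulas is PSPACE-complete.
\end{Theorem}
{\bf Proof.} The formula $\forall t_1\ldots t_k.\phi$ is valid if and only if
$\neg\phi$ is unsatisfiable. So validity and unsatisfiability reduce to each
other, and PSPACE is closed under complement. \hfill\bbox

\section{Discussion}\label{discussion}

Lemma~\ref{translate} uses nothing about the terms except that they have fixed
nonnegative values. It therefore also covers terms $c_0+c_1t_1+\cdots+c_kt_k$
with coefficients in $\N$, an extension in the style of XCTL that is suggested
in~\cite[Section 8]{MR10}. In place of the small valuations, run through the
total preorders on $U$ and keep those induced by some valuation. This is a
question of solving linear equations and strict or weak inequalities over the
reals, which linear programming decides in polynomial time~\cite{Kha79}. Both
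theorems thus hold for this extension over real time.

The density of time is essential in (\ref{step}), since a bounded interval of
integers has room for only a bounded number of rises. The separate results
of~\cite{MR10} on discrete-time model checking, expressiveness and
undecidability are not treated here.

\end{document}
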